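\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Tight Limits on Regret-Based Requesting in Decentralized Edge Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the edge network of Zhuang, Yang and Chen, $J$ clients request updates through $K$ caching access nodes (ANs), and each client runs its own bandit algorithm. We determine how close to the minimum age of information a per-client regret guarantee can bring this network. With their age-reduction reward, the worst-case ratio to the minimum is exactly $\min\{J,K\}$, and no improvement in the regret rate changes it. If regret is measured in the age itself, the worst-case ratio is $\Theta(\min\{J,\sqrt K\})$. The upper bound holds for arbitrary adaptive clients. The lower bound holds at exact Nash equilibria, and also for clients with bounded regret against every request sequence. For identical ANs we find the worst stationary equilibrium up to constants for all parameters; the price of anarchy is then $\Theta(K^{1/3})$ whenever $J\ge K$. The main lower bounds come from a lock-in effect, in which clients are too busy reading slow shared caches to try unused ones.
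\end{abstract}

\section{Introduction}

A request to an on-demand cache does two jobs. It gives the cache a chance to fetch a fresh packet, and it collects whatever other clients have caused the cache to fetch. The first job benefits every client and the second benefits only the sender. Clients that each minimize their own age of information (AoI) therefore need not minimize the age of the network.

Zhuang, Yang and Chen~\cite{ZYC} study such a network, following Chen, Li and Yang~\cite{CLY}. Each client treats the access nodes (ANs) as the arms of a non-stationary bandit whose reward is the one-slot reduction in age. Their algorithm ABAR extends the adaptive resetting method of~\cite{KFH}. They bound its regret by $\tilde{\cO}(\sqrt T+T^{1-d/3})$ when the mean rewards drift by at most $T^{-d}$ per slot between change points, and they interpret this as asymptotic optimality.

One could try to improve this result by lowering the regret, by replacing the myopic reward with the age itself, or by competing with a richer class of policies. This paper determines what each step can guarantee for the average age of the network.

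Three features make the question difficult. (i) \textit{Memory}: one request affects the age over many later slots. (ii) \textit{Shared refreshes}: the value of an AN grows with the traffic that other clients send to it, so very different outcomes can be self-sustaining. (iii) \textit{Implicit costs}: even for stationary policies with two clients and two ANs, \cite{CLY} gives only upper bounds on the age of a client.

Earlier work on AoI bandits~\cite{Fatale,Atay,Prasad,Wang} concerns channel selection, where a transmission leaves nothing behind for other users. The price of anarchy~\cite{KP} has been studied for freshness by Li and Liu~\cite{LL}, whose users choose points of interest by price, congestion and reward, and by Hao and Duan~\cite{HD}, whose platforms congest a common queue. In neither model does a user lower its own age by reading the samples of others. We know of no previous price-of-anarchy bound for the network of~\cite{ZYC,CLY}.

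The closest work in spirit concerns strategic queues. Gaitonde and Tardos~\cite{GT} show that myopic no-regret queues need twice the capacity of a central scheduler, whereas a factor $e/(e-1)$ suffices at stationary equilibria of patient queues. Sentenac, Boursier and Perchet~\cite{SBP} show that a patient notion of regret does not recover this gain. We borrow their comparison of myopic and patient agents. Bounding the social cost of no-regret play through a fixed deviation is the method of~\cite{BHLR,Rough}, and lock-in under positive externalities is familiar from cost-sharing games~\cite{Ansh}.

\subsection{Contributions}

Table~\ref{tab} lists the results.

\begin{compactenum}[(i)]
\item \textbf{The limit of the age-reduction reward.} If the fastest AN is unique, every policy with sublinear myopic regret has the long-run age of a lone client that always uses this AN. The whole benefit of sharing is lost (Theorem~\ref{th:myopic}).

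\item \textbf{A square-root law.} Our main result is that sublinear regret in the age itself guarantees a ratio $\cO(\min\{J,\sqrt K\})$, and that this order cannot be improved (Theorem~\ref{th:sqrt}). A decentralized bandit algorithm achieves the guarantee (Corollary~\ref{cor}).

\item \textbf{A cube-root law.} For identical ANs we determine the age of the worst stationary equilibrium, up to constants, for all $J$, $K$ and refresh probabilities. The price of anarchy has four regimes (Theorem~\ref{th:cube}).

\item \textbf{Stronger comparators.} The lower bounds persist against all request sequences. For $J\ge K$ they hold for deterministic policies at which even a history-dependent deviation gains almost nothing (Theorem~\ref{th:robust}).
\end{compactenum}

\begin{table}[t]
\centering
\caption{Worst-case ratio of the long-run age to the minimum age}
\label{tab}
\begin{tabular}{lcc}
\toprule
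Guarantee for each client & $J\ge K$ & All $J,K$\\
\midrule
Sublinear myopic regret & $K$ & $\min\{J,K\}$\\
Sublinear age regret & $\Theta(\sqrt K)$ & $\Theta(\min\{J,\sqrt K\})$\\
Equilibrium & $\Theta(\sqrt K)$ & $\Theta(\min\{J,\sqrt K\})$\\
Equilibrium, identical ANs & $\Theta(K^{1/3})$ & see \eqref{eq:regimes}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $N=\min\{J,K\}$. Constants in $\cO$, $\Omega$ and $\Theta$ are absolute, except in statements about growth in the horizon $T$, where the network is fixed.

Section~\ref{sec:model} gives the model and Section~\ref{sec:regret} the notions of regret. Section~\ref{sec:lock} describes the construction. Section~\ref{sec:prelim} states the supporting lemmas and Section~\ref{sec:main} the theorems. Section~\ref{sec:num} evaluates two examples and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

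\section{Problem Formulation}\label{sec:model}

\subsection{Network Model}

We use the model of~\cite{ZYC}, with $J$ clients and $K$ ANs. Different servers do not interact in that model, so we take a single server. Requests are free, and as in the experiments of~\cite{ZYC} every client sends one in every slot.

In slot $t=0,1,\dots$, client $j$ requests AN $I_j(t)\in[K]$. AN $k$ has a \emph{rate} $r_k\in(0,1)$ and \emph{coins} $\gamma_k(t)\sim\mathrm{Bernoulli}(r_k)$, all independent. A \emph{refresh} $(k,t)$ occurs if $\gamma_k(t)=1$ and at least one client requests $k$ in slot $t$. The AN then caches a packet with timestamp $t$. In either case it returns its newest packet to the clients that requested it. All nodes initially hold timestamp $-1$.

We denote the extreme rates by $r_{\min}$ and $r_{\max}$, and the sum of the $m$ largest rates by $\Lambda_m$.

\subsection{Age of Information}

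The ages $h_j(t)$ of client $j$ and $g_k(t)$ of AN $k$ equal $t$ minus the newest timestamp held at the start of slot $t$. If $I_j(t)=k$, then
\[
h_j(t+1)=1+(1-\gamma_k(t))\min\{h_j(t),g_k(t)\}.
\]
We use this recursion in the following form.

\begin{observation}\label{obs}
We have $1\le h_j(t)\le t+1$. For $a\le t$, we have $h_j(t)\le a$ if and only if there is a refresh $(k,s)$ with $s\ge t-a$ such that client $j$ requests $k$ in one of the slots $s,\dots,t-1$.
\end{observation}

\subsection{Objectives and Policies}

A policy is \emph{causal} if the requests in slot $t$ are functions of the earlier coins and of a random seed independent of all coins. It is \emph{decentralized} if $I_j(t)$ depends only on the seed and on the timestamps that client $j$ has received. Policies may depend on the rates and on the horizon. The objective of~\cite{ZYC} is
\[
A^\pi(T)=\frac1{JT}\sum_{j=1}^J\sum_{t=1}^T\E[h_j(t)].
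\]
The \emph{minimum age} $A^*$ is the infimum of $\liminf_{T}A^\pi(T)$ over decentralized policies. The \emph{ratio} of $\pi$ is $\limsup_T A^\pi(T)/A^*$.

Every request meets a new coin, so every causal policy satisfies
\begin{equation}\label{eq:tail}
\Pr(h_j(t)>a)\le(1-r_{\min})^a.
\end{equation}

\section{From Myopic Regret to Age Regret}\label{sec:regret}

\subsection{Myopic Regret}

The reward in~\cite{ZYC} is $h_j(t)+1-h_j(t+1)$. Given the current ages, its mean at AN $k$ is
\[
\mu_{jk}(t)=h_j(t)-(1-r_k)\min\{h_j(t),g_k(t)\}.
\]
The oracle of~\cite{ZYC} selects the largest mean. We call
\[
R^{\mathrm{my}}(T)=\sum_{j=1}^J\sum_{t=0}^{T-1}\E\Big[\max_k\mu_{jk}(t)-\mu_{j,I_j(t)}(t)\Big]
\]
the \emph{myopic regret}.

\begin{remark}
The oracle is evaluated in the state reached by the policy, in line with the instantaneous regret of~\cite[Sec.~VI]{ZYC}. Running it along its own trajectory would say nothing about the average age, because the total reward of client $j$ under any policy is $T+1-h_j(T)$.
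\end{remark}

\subsection{Age Regret and Equilibria}

For a request sequence $\sigma$, let $h^\sigma_j(t)$ be the age of client $j$ when its requests are replaced by $\sigma$, while the coins and the requests of all other clients are unchanged. For a probability vector $b$ on $[K]$, write $h^b_j(t)$ when $\sigma$ is i.i.d.\ with law $b$ and independent of everything else.

\begin{definition}[Age Regret]
The \emph{stationary regret} and the \emph{schedule regret} of client $j$ are
\begin{align*}
R_j(T)&=\max_b\sum_{t=1}^T\E[h_j(t)-h_j^b(t)],\\
R^{\mathrm{sch}}_j(T)&=\max_{\sigma\in[K]^T}\sum_{t=1}^T\E[h_j(t)-h_j^\sigma(t)].
\end{align*}
We put $\delta(T)=\frac1{JT}\sum_jR_j(T)^+$.
\end{definition}

Both notions account for the effect of a request on all later ages, and $R_j\le R_j^{\mathrm{sch}}$.

\begin{definition}[Equilibrium]
In a \emph{stationary profile} $(b_1,\dots,b_J)$, client $j$ draws its requests i.i.d.\ from $b_j$, independently of the other clients. Its age is $A_j=\lim_t\E[h_j(t)]$, and the age of the profile is $\frac1J\sum_jA_j$. The profile is an \emph{equilibrium} if no client can lower its age by changing its vector. The \emph{price of anarchy} is the supremum of the ratio over rates and equilibria.
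\end{definition}

Stationary profiles are the oblivious stationary randomized policies of~\cite{CLY}, with a separate vector for each client. Under such a profile, $\Pr(h_j(t)>a)$ is the same for all $t\ge a$. By~\eqref{eq:tail}, $\sum_{t\le T}\E[h_j(t)]=TA_j-\cO(1)$ uniformly in the profile. Hence every equilibrium has bounded stationary regret.

\section{The Lock-In Construction}\label{sec:lock}

\subsection{Design Principles}

The following calculation is motivation only. Suppose that the clients keep $M$ ANs busy, and that these ANs together refresh once every $B\ge M$ slots. A client that circulates among them has age of order $B$.

Let this client divert one request to an unused AN of rate $\rho$. With probability $\rho$ it obtains an extra packet, which lowers its age by about $B$ for about $B$ slots. It also postpones its next $M$ readings by one slot each. Each reading finds a packet with probability about $1/B$, and a packet that arrives one slot late costs about $B$. The gain is of order $\rho B^2$ and the loss is of order $M$. We therefore expect unused ANs to stay unused when
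\begin{equation}\label{eq:heur}
\rho\lesssim M/B^2.
\end{equation}
If enough clients moved together to enough ANs of rate $\rho\approx M/B^2$, their age would be of order $\rho^{-1/2}=B/\sqrt M$.

\subsection{Implementation}

\begin{definition}[Lock-In Network]
A \emph{lock-in network} has $M$ \emph{legacy} ANs $1,\dots,M$ of rate $r$, and $K-M$ \emph{outside} ANs of rate $\rho$. In the \emph{uniform profile}, all clients draw their requests independently and uniformly from $[M]$. In the \emph{rotating profile}, $I_j(t)=1+((t+j)\bmod M)$.
\end{definition}

The uniform profile covers every number of clients. The rotating profile needs more clients but resists stronger deviations.

\section{Preliminaries}\label{sec:prelim}

We repeatedly use that, for $x_i\in[0,1]$ with sum $x$,
\begin{equation}\label{eq:elem}
1-\prod_i(1-x_i)\ge1-e^{-x}\ge\frac{x}{1+x}.
\end{equation}
The first two lemmas are proved in Appendix~\ref{app:prelim}.

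\begin{lemma}[Size of the minimum age]\label{lem:opt}
\leavevmode
\begin{compactenum}[(i)]
\item Some $m\in[N]$ satisfies $m\le2A^*$ and $1/\Lambda_m\le4A^*$.
\item $A^*\ge1/(Nr_{\max})$.
\item $A^*\le m+1/\Lambda_m$ for every $m\in[N]$.
\item If all rates equal $r$, then $A^*=\Theta(r^{-1/2}+1/(Nr))$.
\end{compactenum}
\end{lemma}

Fix a stationary profile and a client $j$. Let $O$ be the random set of ANs that the other clients request in one slot, and put
\[
\alpha_k=\Pr(k\in O),\qquad\psi(V)=\E\prod_{k\in O\cap V}(1-r_k).
\]
For a sequence $\sigma_1,\sigma_2,\dots$ of ANs, let $V_i=\{\sigma_1,\dots,\sigma_i\}$ and
\begin{equation}\label{eq:F}
F_a(\sigma)=\prod_{i=1}^a(1-r_{\sigma_i})\,\psi(V_{i-1}\setminus\{\sigma_i\}).
\end{equation}

\begin{lemma}[Age of a stationary client]\label{lem:prod}
We have $A_j=\sum_{a\ge0}\E[F_a(\sigma)]$, where $\sigma$ is i.i.d.\ with law $b_j$. The function $\psi$ is nonincreasing, $\psi(V\cup\{k\})\ge(1-r_k)\psi(V)$, and
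\begin{equation}\label{eq:psi}
\frac{x}{1+x}\le1-\psi(V)\le x,\qquad x=\sum_{k\in V}r_k\alpha_k.
\end{equation}
\end{lemma}

The next two lemmas make~\eqref{eq:heur} rigorous. They are proved in Appendices~\ref{app:unif} and~\ref{app:rot}. Put $c_0=2^{-15}$.

\begin{lemma}[Uniform lock-in]\label{lem:unif}
Let $J\ge2$, $\alpha=1-(1-1/M)^{J-1}$ and $B=1/(M\alpha r)$. The uniform profile has age at least $B/2$. It is an equilibrium if $M=K$, or if $B\ge M$ and $\rho\le c_0M/B^2$.
\end{lemma}

\begin{lemma}[Rotating lock-in]\label{lem:rot}
Write $r=1-e^{-\lambda}$ and $\rho=1-e^{-\eta}$. Suppose that $J\ge M$ and $B:=1/(M\lambda)\ge M$. The rotating profile has the following properties.
\begin{compactenum}[(i)]
\item $\E[h_j(t)]$ increases to $A_{\mathrm{rot}}=\sum_{a\ge0}w_a\in[B,B+M]$, where $w_a=\exp(-\lambda\sum_{i=1}^a\min\{i,M\})$.
\item If $J\ge2M$ and $\eta\le M/(6B^2)$, every schedule regret is bounded above uniformly in $T$.
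\item If $J\ge2M$ and $\eta\le M/(16B^2)$, a client that switches alone to any decentralized rule has long-run age at least $A_{\mathrm{rot}}-M^2/(32B)$.
\end{compactenum}
\end{lemma}

\section{Tight Bounds on the Ratio}\label{sec:main}

\begin{theorem}[Myopic regret]\label{th:myopic}
Let $\pi$ be a causal policy with $R^{\mathrm{my}}(T)=o(T)$. Then $\limsup_TA^\pi(T)\le1/r_{\max}$, so the ratio of $\pi$ is at most $N$. If the fastest AN is unique, then
\[
\lim_{T\to\infty}A^\pi(T)=1/r_{\max}.
\]
For every $\varepsilon>0$ there are rates for which all such policies, including the oracle, have ratio at least $N-\varepsilon$.
\end{theorem}

\begin{proof}
\textit{Roadmap} (details in Appendix~\ref{app:myopic}).
\begin{compactenum}[(i)]
\item A request to a slower AN incurs constant regret unless that AN is fresher than the fastest one.
\item Such a state can only be created by incurring regret, and it ends quickly. Almost all requests therefore go to the fastest AN.\qedhere
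\end{compactenum}
\end{proof}

\begin{remark}
Theorem~\ref{th:myopic} neither uses nor contradicts the regret bounds of~\cite{ZYC}. It shows that no sublinear bound on that regret implies near-optimal age when $N\ge2$.
\end{remark}

\begin{theorem}[Square-root law]\label{th:sqrt}
\leavevmode
\begin{compactenum}[(i)]
\item For all rates, every causal policy $\pi$ and every $T$,
\[
A^\pi(T)\le\min\{J,\sqrt K\}\,\big(46A^*+3\delta(T)\big).
\]
\item For all $J$ and $K$, there are rates and an equilibrium with ratio $\Omega(\min\{J,\sqrt K\})$.
\end{compactenum}
In particular, the price of anarchy is $\Theta(\min\{J,\sqrt K\})$.
\end{theorem}

\begin{proof}
\textit{Roadmap} (details in Appendix~\ref{app:sqrt}).
\begin{compactenum}[(i)]
\item A deviating client spends half of its requests scanning all ANs. It then collects the refreshes of the others with mean delay at most $2K$.
\item It spends the other half on the fastest ANs. If the current age is much larger than $\sqrt KA^*$, the extra refreshes outweigh the delay.
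\item Lemma~\ref{lem:unif} with $B=M=\lfloor K/2\rfloor$ gives the matching example.\qedhere
\end{compactenum}
\end{proof}

\begin{corollary}\label{cor}
There is a bandit algorithm that uses only $K$, $T$ and the client's own ages, such that the ratio is at most $46\min\{J,\sqrt K\}$ when every client runs an independent copy.
\end{corollary}

The algorithm is given in Appendix~\ref{app:sqrt}. Equilibria can be better when the ANs are identical, because unused ANs are then no faster than busy ones.

\begin{theorem}[Cube-root law]\label{th:cube}
If all rates equal $r$, the supremum of the age over equilibria is
\begin{equation}\label{eq:worst}
\Theta\bigg(\frac1{Nr}+r^{-2/3}+\min\Big\{\frac1r,\sqrt{\frac K{Jr}}\Big\}\bigg).
\end{equation}
Consequently, the price of anarchy for identical ANs is of order
\begin{equation}\label{eq:regimes}
\begin{cases}
K^{1/3},&K\le J,\\
J^{1/3},&J\le K\le J^{5/3},\\
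\sqrt{K/J},&J^{5/3}\le K\le J^3,\\
J,&J^3\le K.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
\textit{Roadmap} (details in Appendix~\ref{app:cube}).
\begin{compactenum}[(i)]
\item Lock-in on about $r^{-1/3}$ ANs gives the term $r^{-2/3}$. Spreading over all $K$ ANs gives the last term.
\item Conversely, scanning is a good deviation if many ANs are heavily loaded, or if most traffic goes to lightly loaded ANs.
\item Otherwise some client concentrates on a heavily loaded AN. A coupling bounds its age, and every other client can imitate it.\qedhere
\end{compactenum}
\end{proof}

\begin{theorem}[Stronger comparators]\label{th:robust}
In each case below there are rates and a decentralized policy whose schedule regrets are bounded above uniformly in $T$, with the stated properties.
\begin{compactenum}[(i)]
\item For $N\ge64$ and $M=\lfloor N/2\rfloor$: the policy is deterministic and has ratio at least $\sqrt M/18$. No unilateral decentralized deviation lowers a client's long-run age by more than a fraction $1/(32M)$.
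\item For $N\ge64$: the ANs are identical, and the policy is deterministic and has ratio at least $N^{1/3}/32$. No unilateral decentralized deviation lowers a client's long-run age by more than half a slot.
\item For $J\ge2$ and $K\ge64$: the ANs are identical, and the policy uses a shared seed and has ratio $\Omega(\min\{J,\sqrt K\})$.
\end{compactenum}
\end{theorem}

\begin{proof}
\textit{Roadmap} (details in Appendix~\ref{app:robust}). The first two cases follow from Lemma~\ref{lem:rot}. In the third, the clients rotate on a random pair of ANs, which a fixed schedule cannot locate.
\end{proof}

\begin{remark}
By case~(iii), Theorem~\ref{th:sqrt}(i) is tight for schedule regret as well, and the upper bound of Theorem~\ref{th:cube} does not extend from equilibria to all low-regret policies.
\end{remark}

\begin{remark}
The lower bound of Theorem~\ref{th:myopic} applies to every policy with the stated guarantee. Those of Theorems~\ref{th:sqrt}--\ref{th:robust} concern the worst such policy. They limit what can be deduced from per-client regret, and do not say that a particular algorithm becomes locked in.
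\end{remark}

\section{Numerical Examples}\label{sec:num}

Both examples are evaluated from formulas.

\subsection{The Oracle Is Not a Lower Bound}

Scenario~2 of~\cite{ZYC} has two clients and rates $0.3$, $0.4$ and $0.5$, and the oracle is used there as a lower bound on the age. By Theorem~\ref{th:myopic} its age is $2$. Let the clients instead alternate between the two fastest ANs in opposite phases. By Observation~\ref{obs}, the average of $\Pr(h_j(t)>a)$ over the clients is $0.55\cdot0.3^{a-1}$ for $1\le a\le t$. The age is $1+0.55/0.7=25/14\approx1.79$.

\subsection{An Upgrade That Nobody Uses}

Let $200$ clients rotate on $M=100$ ANs with $\lambda=10^{-4}$, so that $B=100$ and $A_{\mathrm{rot}}\approx146$. Add $100$ ANs with $\eta=1/600$, which are almost $17$ times faster. By Lemma~\ref{lem:rot}(ii), no schedule lowers the long-run age of a single client. If all clients rotated on the new ANs, their age would be $\sum_aw_a$ with $\eta$ in place of $\lambda$, which is about $31$.

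\section{Conclusion}\label{sec:concl}

When clients outnumber ANs, sublinear regret for the age-reduction reward guarantees only a factor $K$ of the minimum age. Measuring regret in the age itself improves this to order $\sqrt K$, and neither smaller regret nor competition with all schedules improves it further. Equilibria on identical ANs lose a factor of order $K^{1/3}$. A constant-factor guarantee must therefore rest on some property other than these per-client ones, such as joint exploration of unused ANs.

We have not optimized the constants. Two other questions remain open: (i) whether the upper bound of Theorem~\ref{th:cube} extends to equilibria in independent time-varying schedules; (ii) which learning dynamics avoid lock-in.

\appendices

\section{Proofs of Lemmas~\ref{lem:opt} and~\ref{lem:prod}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:opt}}

(i) Fix a decentralized policy, a client $j$ and $1\le a\le t$. Condition on the seed and on the coins before slot $t-a$. Let $S$ be the set of ANs that $j$ would request in slots $t-a,\dots,t-1$ if every AN kept returning the packet it held at the start of this window. The set $S$ is now fixed, and $|S|\le a$.

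If no AN of $S$ is refreshed in the window, then by induction $j$ makes exactly these requests, and $h_j(t)>a$. In each slot at most $\min\{a,N\}$ ANs of $S$ are requested, and they are chosen before the coins of that slot are drawn. A union bound gives
\[
\Pr(h_j(t)\le a)\le a\Lambda_{\min\{a,N\}}.
\]
Let $a^*$ be the least $a\ge1$ for which the right side is at least $1/2$. Then $\Pr(h_j(t)\ge a^*)\ge1/2$ for $t\ge a^*$, so $A^*\ge a^*/2$. For $m=\min\{a^*,N\}$ we get $m\le2A^*$ and $1/\Lambda_m\le2a^*\le4A^*$.

(ii) A window of $a$ slots contains no refresh with probability at least $(1-r_{\max})^{Na}$. The sum over $a\ge0$ is at least $1/(Nr_{\max})$.

(iii) Let the clients rotate on the $m$ fastest ANs. Each of these is requested in every slot, and each client visits all of them in any $m$ consecutive slots. Every refresh up to slot $t-m$ is thus reflected in $h_j(t)$. Hence $\E[h_j(t)]\le m-1+1/p$, where $p$ is the probability of at least one refresh in a slot. By~\eqref{eq:elem}, $1/p\le1+1/\Lambda_m$.

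(iv) Part (i) gives $1/r=m/\Lambda_m\le8(A^*)^2$. Combine this with (ii), and with (iii) for $m=\min\{N,\lceil r^{-1/2}\rceil\}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:prod}}

Let $\sigma_i=I_j(t-i)$. By Observation~\ref{obs}, $h_j(t)>a$ exactly when, for each $i\le a$, no AN of $V_i$ is refreshed in slot $t-i$. Given $\sigma$, these events are independent, and their probabilities are the factors in~\eqref{eq:F}. Summing over $a$ gives the formula for $A_j$. The two monotonicity properties hold for each value of $O$.

Let $X$ count the ANs in $O\cap V$ whose coin equals one in a given slot. Then $1-\psi(V)=\Pr(X>0)\le\E[X]=x$. For $k\ne l$, the events $\{k\in O\}$ and $\{l\in O\}$ have nonpositive covariance, because
\begin{equation}\label{eq:neg}
\prod_{i\ne j}(1-b_{ik}-b_{il})\le\prod_{i\ne j}(1-b_{ik})(1-b_{il}).
\end{equation}
So $\E[X^2]\le x+x^2$, and the Cauchy--Schwarz inequality gives $\Pr(X>0)\ge x/(1+x)$.\hfill$\square$

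\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

Fix a client and let all others be uniform on $[M]$. Put $q=1-r$ and $\theta=\alpha r=1/(MB)$. The value $\psi(V)$ depends only on $n=|V\cap[M]|$, and we call it $\psi_n$. By Lemma~\ref{lem:prod}, $1-\psi_n\le n\theta$ and $q\psi_{n-1}\le\psi_n$.

Since $\alpha\ge1/M$, we have $r\le1/B$. Under the uniform profile each factor in~\eqref{eq:F} is therefore at least $1-2/B$, so the age is at least $B/2$.

\subsection{Balancing the legacy ANs}

Let $n_i=|V_i\cap[M]|$. The $i$th factor in~\eqref{eq:F} is $(1-\rho)\psi_{n_i}$ for an outside request and $q\psi_{n_i-1}$ for a legacy request. Both are nonincreasing in $n_i$.

Take a deviation $b$ and legacy ANs $k\ne l$ with $b_k+b_l>0$. Condition on the set of indices $i$ with $\sigma_i\in\{k,l\}$, and on all other entries of $\sigma$. Let $\zeta$ be the number of these indices needed to see both $k$ and $l$. Then $F_a$ is a nondecreasing function of $\zeta$. With $x=b_k/(b_k+b_l)$, we have $\Pr(\zeta>i)=x^i+(1-x)^i$ for $i\ge1$, which is smallest at $x=1/2$. So averaging $b_k$ and $b_l$ does not increase the age.

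The age is continuous in $b$ by~\eqref{eq:tail}. Fix the outside coordinates, and among the minimizers choose one of least Euclidean norm. By the last paragraph it is constant on $[M]$. This settles the case $M=K$. In the other case, it remains to consider vectors with outside mass $f\in[0,1]$ that are constant on $[M]$. Let $A(f)$ be the resulting age.

\subsection{A killed Markov chain}

Define a matrix $Q_f$ on $\{0,\dots,M\}$ whose only nonzero entries are
\begin{align*}
Q_f(n,n)&=f(1-\rho)\psi_n+(1-f)\tfrac nM\,q\psi_{n-1},\\
Q_f(n,n+1)&=(1-f)\big(1-\tfrac nM\big)q\psi_n,
\end{align*}
where the term with $\psi_{-1}$ is zero. Its row sums are below one, so it describes a nondecreasing Markov chain with killing. Let $\omega_n=(I-Q_f)^{-1}(0,n)$ be the expected number of visits to $n$ from $0$. Lemma~\ref{lem:prod} gives $A(f)=\sum_n\omega_n$.

Row $n$ sums to at most $\psi_n$. Since $M\theta\le1$, \eqref{eq:psi} gives $\psi_n\le1-n\theta/2$. Hence, for all $f$ and all real $y>0$,
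\begin{equation}\label{eq:occ}
\sum_{n\ge y}\omega_n\le\frac2{y\theta}.
\end{equation}

Let $v=(I-Q_0)^{-1}\mathbf 1$, so that $v_0=A(0)$. The number $v_n$ is the sum in Lemma~\ref{lem:prod} for $f=0$, with a fixed set of $n$ legacy ANs added to every $V_i$. It is therefore nonincreasing in $n$. When $f=0$, each state $n<M/2$ has $\omega_n\le2$. With~\eqref{eq:occ} this gives
\[
v_n\le v_0\le2M+4B\le6B.
\]

\subsection{Outside requests do not pay}

Since $Q_f=(1-f)Q_0+fQ_1$ and $v=\mathbf 1+Q_0v$,
\[
A(f)-A(0)=\sum_n\omega_n(\mathbf 1+Q_fv-v)_n=f\sum_n\omega_nd_n,
\]
where $d_n=1+(1-\rho)\psi_nv_n-v_n$. This is the performance-difference identity of~\cite{KL} for a killed chain.

Monotonicity of $v$ and the bound on the row sums give $v_n\le1+\psi_nv_n$. Thus $d_n\ge-6B\rho$ for every $n$.

Put $y=M/24$, so that $y\theta=1/(24B)$. Note that $\rho\le c_0/B\le1/(24B)$. For $n\le y$,
\[
d_n\ge1-(\rho+n\theta)\,6B\ge1/2.
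\]
At times $0,\dots,\lfloor y\rfloor$ the chain is in a state $n\le y$, where it is killed with probability at most $\max\{r,\rho\}+y\theta\le2/B$. It survives to each of these times with probability at least $1-2y/B\ge1/2$. Hence $\sum_{n\le y}\omega_n\ge y/2$, and~\eqref{eq:occ} yields
\[
\sum_n\omega_nd_n\ge\frac y4-6B\rho\cdot\frac2{y\theta}=\frac M{96}-288\rho B^2.
\]
This is nonnegative because $96\cdot288<1/c_0$. So $A(f)\ge A(0)$ for all $f$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:rot}}\label{app:rot}

\subsection{The age under rotation}

Every legacy AN is requested in every slot, and the last $i$ requests of a client cover $\min\{i,M\}$ of them. So $\Pr(h_j(t)>a)=w_a$ for $a\le t$. Summing the bounds $e^{-a/B}\le w_a\le e^{-(a-M+1)^+/B}$ proves (i).

\subsection{The effect of outside requests}

Let $J\ge2M$ and let client $j$ deviate. The others still request every legacy AN in every slot. Put
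\[
W_s=\sum_{a\ge0}\Pr(h_j(s+a)>a).
\]
Exchanging the order of summation and using~\eqref{eq:tail},
\begin{equation}\label{eq:wait}
\sum_{t=1}^T\E[h_j(t)]=\sum_{s=0}^{T-1}W_s-\cO(1),
\end{equation}
uniformly over deviations.

Suppose that $j$ follows a fixed sequence from slot $s$ on. Let $P$ be the set of $u\ge1$ for which its request in slot $s+u-1$ is an outside request. Consider the window of $a$ slots that starts at $s$. For $i\le\min\{a,M\}$, its last $i$ requests cover at most $i-|P\cap(a-i,a]|$ legacy ANs. For larger $i$ they cover at most $M$.

Compared with rotation, each $u\in P\cap[a]$ thus removes at least
\[
c(u,a)=\#\{i\le\min\{a,M\}:i>a-u\}
\]
legacy coins from those that can deliver a packet, and adds one outside coin. Since $e^x\ge1+x$,
\[
\Pr(h_j(s+a)>a)\ge w_a\Big(1+\sum_{u\in P\cap[a]}\big(\lambda c(u,a)-\eta\big)\Big).
\]
Put $\varphi(u)=\sum_{a\ge u}w_a(\eta-\lambda c(u,a))$, which decays geometrically in absolute value. Summing over $a$ gives
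\begin{equation}\label{eq:W}
W_s\ge A_{\mathrm{rot}}-\sum_{u\in P}\varphi(u).
\end{equation}

\subsection{Fixed schedules}

Let $\kappa=e^{\lambda M(M-1)/2}$. Then $w_a\le\kappa e^{-a/B}$, with equality for $a\ge M$. So $\sum_aaw_a\le\kappa B^2$ and $\sum_{a\ge M}w_a\ge\kappa B/e$. For $a\ge M$ we have $\sum_{u\le a}c(u,a)=M(M+1)/2$. If $\eta\le M/(6B^2)$, it follows that
\[
\sum_{u\ge1}\varphi(u)\le\kappa\Big(\eta B^2-\frac M{2e}\Big)\le0.
\]
Extend a given schedule by legacy requests from slot $T$ on, and sum~\eqref{eq:W} over $s<T$. An outside request in slot $x$ subtracts $\sum_{u\le x+1}\varphi(u)\le\sum_{u>x+1}|\varphi(u)|$. All of them together subtract at most $\sum_uu|\varphi(u)|<\infty$. With~\eqref{eq:wait} and (i), this proves (ii).

\subsection{History-dependent deviations}

Condition on the seed and on the coins before slot $s$. Until client $j$ receives a timestamp of at least $s$, it sees only packets that were cached before slot $s$. Up to that moment it therefore follows a fixed sequence, and the events $\{h_j(s+a)>a\}$ are those of that sequence. So~\eqref{eq:W} gives $W_s\ge A_{\mathrm{rot}}-\sum_u\varphi(u)^+$.

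There are at least $M/2$ integers $a\in[u,u+M/2]$. For each of them, $c(u,a)\ge\min\{u,M/2\}$ and $w_a\ge e^{-M/(2B)}w_u\ge w_u/2$. Also $w_{u+a}\le w_uw_a$, so $\sum_{a\ge u}w_a\le2Bw_u$. Hence
\[
\varphi(u)\le\frac{w_u}{4B}\big(8B^2\eta-\min\{u,M/2\}\big).
\]
If $\eta\le M/(16B^2)$, then $\varphi(u)^+\le(M/2-u)^+/(4B)$. The sum over $u\ge1$ is at most $M^2/(32B)$, and~\eqref{eq:wait} gives (iii).\hfill$\square$

\section{Proof of Theorem~\ref{th:myopic}}\label{app:myopic}

\subsection{Upper bound}

Let AN~1 be a fastest AN, so that $\max_k\mu_{jk}(t)\ge r_1h_j(t)$. The rewards of a client in slots $0,\dots,T-1$ sum to $T+1-h_j(T)$. Taking expectations and summing over clients gives
\[
r_1JT\,A^\pi(T)\le J(T+1)+R^{\mathrm{my}}(T).
\]
Thus $\limsup_TA^\pi(T)\le1/r_1$, and the ratio is at most $N$ by Lemma~\ref{lem:opt}(ii).

\subsection{Almost all requests go to AN 1}

The case $K=1$ is trivial, so let $K\ge2$ and $\Delta=r_1-\max_{k\ne1}r_k>0$. Call a request of client $j$ to AN $k\ne1$ in slot $t$ a \emph{mistake} unless $g_k(t)<\min\{h_j(t),g_1(t)\}$. At a mistake, $\min\{h_j,g_k\}\ge\min\{h_j,g_1\}\ge1$, so $\mu_{j1}-\mu_{jk}\ge\Delta$. The expected number $n_T$ of mistakes before slot $T$ is therefore $o(T)$.

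Call slot $t$ \emph{inverted} if $g_k(t)<g_1(t)$ for some $k$. Slot $0$ is not inverted. In a slot that is not inverted, every request outside AN~1 is a mistake. So each maximal run of inverted slots is immediately preceded by a mistake.

Divide time into blocks of $K$ slots. Independently of the past, with probability $p_0=(r_1\prod_{k\ne1}(1-r_k))^K$, all coins of AN~1 in a block equal one and all other coins equal zero. On this event, a second request by client~1 to the same AN $k\ne1$ is a mistake, since $h_1\le g_k$ after the first. So client~1 either makes a mistake or requests AN~1. In the latter case the next slot is not inverted.

A complete block whose first slot is inverted thus contains a mistake or the end of a run with conditional probability at least $p_0$. The expected number of complete blocks whose first slot is inverted is therefore at most $2n_T/p_0$. Any other block contains a mistake or has requests to AN~1 only. Hence the expected number of slots with a request outside AN~1 is at most $K(2n_T/p_0+n_T+1)=o(T)$.

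\subsection{Conclusion of the proof}

Fix $a$. We have $h_j(t)>a$ whenever the preceding $a$ slots have requests to AN~1 only and all coins of AN~1 in them are zero. So the time average of $\Pr(h_j(t)>a)$ is at least $(1-r_1)^a-o(1)$. Summing over $a\le n$ and letting $n\to\infty$ gives $\liminf_TA^\pi(T)\ge1/r_1$.

Finally, take $r_1=r+r^2$ and let all other rates equal $r$. By Lemma~\ref{lem:opt}(iii), $A^*\le N+1/(Nr)$. The ratio $1/(r_1A^*)$ therefore tends to $N$ as $r\to0$.\hfill$\square$

\section{Proofs of Theorem~\ref{th:sqrt} and Corollary~\ref{cor}}\label{app:sqrt}

Take $m$ from Lemma~\ref{lem:opt}(i), and write $\Lambda=\Lambda_m$ and $\delta=\delta(T)$. A client that always requests a fastest AN has expected age at most $1/r_{\max}\le m/\Lambda\le4mA^*$, whatever the others do. If $m\le\sqrt K$, then $m\le\min\{J,\sqrt K\}$ and part (i) follows. So assume $m>\sqrt K$, which implies $\min\{J,\sqrt K\}=\sqrt K$.

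\subsection{The deviation}

Let $S$ be a set of $m$ fastest ANs. Draw one sequence $\sigma$, used for all clients and independent of the coins and the seed, as follows. Each slot is independently a \emph{scan} or a \emph{probe}, with equal probability. A scan requests a uniform element of $[K]$, and a probe requests a uniform element of $S$.

Each of the following quantities is $t$ minus the last slot $u<t$ with the stated property, where $u=-1$ if there is none.
\begin{compactitem}
\item $Y(t)$: slot $u$ is a probe and $\gamma_{\sigma(u)}(u)=1$.
\item $G(t)$: under $\pi$, some AN is refreshed in slot $u$.
\item $G_j(t)$: under $\pi$, some AN requested by a client other than $j$ is refreshed in slot $u$.
\end{compactitem}
Put $H(t)=\frac1J\sum_jh_j(t)$. Then $G(t)\le H(t)$ and $\E[Y(t)]\le2m/\Lambda\le2J/\Lambda$.

\subsection{The cost of scanning}

We claim that
\begin{equation}\label{eq:scan}
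\sum_{t=1}^T\E[h^\sigma_j(t)]\le\sum_{t=1}^T\E[\min\{G_j(t),Y(t)\}]+2KT.
\end{equation}
Since $h_j^\sigma(t)\le Y(t)$, the difference $h^\sigma_j(t)-\min\{G_j(t),Y(t)\}$ is at most the number of $s\in\{0,\dots,T-1\}$ with
\begin{equation}\label{eq:count}
t-h^\sigma_j(t)<s\le t-G_j(t).
\end{equation}
Fix $s$. Let $(k,v)$ be a first refresh with $v\ge s$ that is requested by a client other than $j$. It is independent of $\sigma$, and it also occurs when $j$ follows $\sigma$. If~\eqref{eq:count} holds, then $v<t$ and $\sigma$ avoids $k$ in slots $v,\dots,t-1$. In each slot $\sigma$ requests $k$ with probability at least $1/(2K)$, so the expected number of such $t$ is at most $2K$. Summing over $s$ proves~\eqref{eq:scan}.

Next, $G_j(t)\ne G(t)$ for at most one client $j$, since that client must be the only requester of a latest refresh. This is a marginal-contribution argument in the style of~\cite{Vetta}. It gives
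\[
\frac1J\sum_j\min\{G_j(t),Y(t)\}\le\min\{H(t),Y(t)\}+\frac{Y(t)}J.
\]
Average~\eqref{eq:scan} over $j$ and use the definition of $\delta$ to obtain
\begin{equation}\label{eq:gain}
\frac1T\sum_{t=1}^T\E[(H(t)-Y(t))^+]\le\delta+2K+\frac2\Lambda.
\end{equation}

\subsection{The gain from probing}

Let $\ell=\lceil\sqrt K\rceil$. Call a slot \emph{good} if some coin of $S$ equals one in it, whether or not that AN is requested. Let $Z(t)$ be $t$ minus the $\ell$th latest good slot before $t$, with $Z(t)=t+1$ if there are fewer than $\ell$. By~\eqref{eq:elem}, $\E[Z(t)]\le\ell(1+1/\Lambda)$.

Condition on all coins and on the seed. This fixes $H(t)$ and $Z(t)$, however the clients adapt. Each good slot is independently a successful probe with probability at least $1/(2m)$. So $Y(t)\le Z(t)$ has conditional probability at least $\ell/(\ell+2m)$, by~\eqref{eq:elem}, and
\[
\E[(H(t)-Y(t))^+]\ge\frac{\ell}{\ell+2m}\,\E[H(t)-Z(t)].
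\]
Combining this with~\eqref{eq:gain} gives
\[
A^\pi(T)\le\ell\Big(1+\frac1\Lambda\Big)+\Big(1+\frac{2m}\ell\Big)\Big(\delta+2K+\frac2\Lambda\Big).
\]
Here $\ell\le2\sqrt K$ and $1+2m/\ell\le3m/\sqrt K\le3\sqrt K$. With $1\le A^*$, $m\le2A^*$ and $1/\Lambda\le4A^*$, the right side is at most
\[
\sqrt K\,(10A^*+3\delta+12A^*+24A^*).
\]
This proves part (i).

\subsection{The lower bound}

If $J=1$ or $K\le3$, then $\min\{J,\sqrt K\}<2$. The uniform profile on $K$ identical ANs is an equilibrium, and its ratio is at least one.

Otherwise take $M=\lfloor K/2\rfloor$, $r=1/(\alpha M^2)\le1/2$ and $\rho=c_0/M$ in Lemma~\ref{lem:unif}. Then $B=M$, and the uniform profile is an equilibrium of age at least $M/2$. Let $n=\min\{J,\lceil\sqrt M\rceil\}$. There are at least $n$ outside ANs, and $n^2\le4M$. Lemma~\ref{lem:opt}(iii) gives
\[
A^*\le n+\frac M{c_0n}\le\Big(4+\frac1{c_0}\Big)\frac Mn.
\]
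The ratio is $\Omega(n)=\Omega(\min\{J,\sqrt K\})$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

The proof of part (i) uses only deviations from a finite family $\mathcal B$ that depends on $K$ alone. It consists of the point masses and the equal mixtures of the uniform laws on $[K]$ and on a subset of $[K]$. It suffices to obtain regret $o(T)$ against $\mathcal B$.

We use the batching idea of~\cite{ADT}. Split time into $n=\lfloor T/\tau\rfloor$ blocks of length $\tau=\lceil T^{1/5}\rceil$ and a remainder. In a block starting at slot $s$, the client chooses $b\in\mathcal B$ by Exp3, requests i.i.d.\ from $b$, and records the loss
\[
\tau^{-2}\sum_{i=1}^\tau\min\{h_j(s+i),i\}\in[0,1].
\]
By Observation~\ref{obs}, this loss depends only on the coins and requests within the block. Draw the block's requests in advance for every $b\in\mathcal B$. This defines a loss vector that, given the past, is independent of the client's choice.

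For such losses, Exp3 with learning rate $\sqrt{2\ln|\mathcal B|/(n|\mathcal B|)}$ has expected regret at most $\sqrt{2n|\mathcal B|\ln|\mathcal B|}$ against each fixed arm~\cite[Thm.~3.1]{BC}. By~\eqref{eq:tail}, the truncation omits at most $r_{\min}^{-2}$ expected age per block, and the remainder contributes at most $\tau/r_{\min}$. The regret against $\mathcal B$ is $\cO(\tau^2\sqrt n+n+\tau)=\cO(T^{4/5})$.\hfill$\square$

\section{Proof of Theorem~\ref{th:cube}}\label{app:cube}

All rates equal $r$, and $q=1-r$.

\subsection{Lower bounds}

The uniform profile on all $K$ ANs is an equilibrium. This follows from Lemma~\ref{lem:unif}, and is trivial if $J=1$. Its age is at least $1/(Nr)$ by Lemma~\ref{lem:opt}(ii). Since $\alpha_k\le J/K$, \eqref{eq:F} and~\eqref{eq:psi} give $F_a\ge1-ar-a^2Jr/(2K)$. This is at least $1/2$ for $a\le\min\{1/(4r),\sqrt{K/(2Jr)}\}$, which gives the last term of~\eqref{eq:worst}.

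For the middle term, let $M=\lceil(4/(c_0r))^{1/3}\rceil=\Theta(r^{-1/3})$. If $M\ge N$, then $r^{-2/3}=\cO(1/(Nr))$. If $M^2r>1$, then $r^{-2/3}=\cO(1)$. In both cases the equilibrium above suffices. Otherwise apply Lemma~\ref{lem:unif} with $\rho=r$. Since $J-1\ge M$, we have $\alpha\ge1/2$. So $B\ge1/(Mr)\ge M$ and $c_0M/B^2=c_0M^3\alpha^2r^2\ge r$. The uniform profile on $M$ ANs is then an equilibrium of age at least $1/(2Mr)=\Omega(r^{-2/3})$.

\subsection{Two deviations}

Define the loads $\nu_k=\sum_ib_{ik}$ and $\nu^{-j}_k=\nu_k-b_{jk}$. For client $j$, \eqref{eq:elem} gives $\alpha_k\ge\nu_k^{-j}/(1+\nu_k^{-j})$.

\begin{lemma}[Scanning]\label{lem:scan}
Let $S\subseteq[K]$, $s=|S|$ and $z=\sum_{k\in S}\alpha_k>0$. If client $j$ requests uniformly from $S$, its age is at most $2+13\sqrt{s/(zr)}+12/(zr)$.
\end{lemma}

\begin{proof}
Let $n\in[s]$ and $X=\sum_{k\in V_n}\alpha_k$. By~\eqref{eq:elem}, $\E[X]\ge zn/(2s)$. As in~\eqref{eq:neg}, the events $\{k\in V_n\}$ have pairwise nonpositive covariances, so $\mathrm{Var}(X)\le\E[X]$. Chebyshev's inequality gives $\Pr(X\le\E[X]/2)\le4/\E[X]$. Hence $\E[1/\max\{1,X\}]\le6/\E[X]$.

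For $i>n$, the $i$th factor in~\eqref{eq:F} is at most $\min\{q,\psi(V_n)\}\le1/(1+r\max\{1,X\})$. The age is thus at most
\[
n+1+\E\Big[\frac1{r\max\{1,X\}}\Big]\le n+1+\frac{12s}{znr}.
\]
Take $n=\min\{s,\lceil\sqrt{s/(zr)}\rceil\}$.
\end{proof}

\begin{lemma}[Switching]\label{lem:switch}
Let $r\le1/2$ and let $b_j$ be a best response. Suppose that $b_{jk}=\beta>0$, $\nu_k^{-j}\ge2$ and $\nu_l^{-j}\le1/8$ for some $k,l$. Then $A_j\le186/\beta^2$.
\end{lemma}

\begin{proof}
Since $A_j\le1/r$, we may assume $r\le\beta$. We first show that, for every set $W$ that avoids $k$ and $l$,
\begin{equation}\label{eq:tilt}
\psi(W\cup\{k\})\le(1-r/2)\,\psi(W\cup\{l\}).
\end{equation}
Let $\tilde P$ be the law of the other clients' requests in one slot, reweighted by $q^{|O\cap W|}$. For $x\notin W$,
\[
\psi(W\cup\{x\})=\psi(W)\big(1-r\tilde P(x\in O)\big).
\]
Under $\tilde P$, condition on all requests except that of client $i$. Its choices then have relative weights $q$ or $1$, and both $k$ and $l$ have weight $1$. So it chooses $k$ with probability at least $b_{ik}$, and $l$ with probability at most $b_{il}/q\le2b_{il}$. The chain rule gives $\tilde P(k\notin O)\le e^{-2}<1/4$, and a union bound gives $\tilde P(l\in O)\le1/4$. Now~\eqref{eq:tilt} follows from $1-3r/4\le(1-r/2)(1-r/4)$.

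Let $\sigma$ be i.i.d.\ with law $b_j$. Form $\sigma'$ by independently \emph{switching} each entry $k$ to $l$ with probability $1/2$. Then $\sigma'$ is also i.i.d. Let $V_i'$ be its visited sets, and let $D$ be the first index with $\sigma'_D=k$. We compare the $i$th factors of $F_a(\sigma')$ and $F_a(\sigma)$.
\begin{compactitem}
\item If $i\le D$, at most one element of $V_{i-1}\setminus\{\sigma_i\}$ is missing from $V'_{i-1}\setminus\{\sigma'_i\}$. It is $l$ at a switch and $k$ otherwise. The ratio of the factors is at most $1/q$.
\item If $i>D$, then $V_{i-1}\subseteq V'_{i-1}$ and $k\in V'_{i-1}$. Without a switch the ratio is at most $1$. At a switch it is at most $1-r/2$, by~\eqref{eq:tilt} with $W=V'_{i-1}\setminus\{k,l\}$.
\end{compactitem}
In particular, $F_a(\sigma')-F_a(\sigma)\le1-q^D\le rD$ for all $a$.

Let $n=\lceil1/\beta\rceil$, and let $U$ be the index of the $3(D+n)$th switch after $D$. Since $(1-r/2)^3\le q$, we have $F_a(\sigma')\le q^nF_a(\sigma)$ for $a\ge U$. Sum over $a$ and use that $b_j$ is a best response:
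\[
0\le r\,\E[DU]-(1-q^n)\big(A_j-\E[U]\big).
\]
Here $\E[D]=2/\beta$, $\E[D^2]\le8/\beta^2$ and $\E[U\mid D]=D+6(D+n)/\beta$. So $\E[U]\le26/\beta^2$ and $\E[DU]\le80/\beta^3$. By~\eqref{eq:elem}, $1-q^n\ge r/(\beta+r)\ge r/(2\beta)$. Therefore $A_j\le26/\beta^2+160/\beta^2$.
\end{proof}

\subsection{Upper bound}

Every age is at most $1/r$. It therefore suffices to show that each equilibrium has age $\cO(\Phi)$, where
\[
\Phi=\frac1{Nr}+r^{-2/3}+\sqrt{\frac K{Jr}},
\]
and we may assume $r\le1/2$ and $J\ge4$. Let $L=\lceil r^{-1/3}\rceil$, and call AN $k$ \emph{heavy} if $\nu_k\ge3$.

\emph{Case 1: at least $L$ ANs are heavy.} For every client, heavy ANs have $\alpha_k\ge2/3$. Lemma~\ref{lem:scan}, applied to $L$ of them, gives $A_j=\cO(r^{-1/2}+1/(Lr))=\cO(\Phi)$.

\emph{Case 2: the ANs that are not heavy have total load at least $J/2$.} On these ANs, $\alpha_k\ge\nu_k^{-j}/4$. So $\sum_k\alpha_k\ge(J/2-1)/4\ge J/16$ for every client. Lemma~\ref{lem:scan} with $S=[K]$ gives $A_j=\cO(\Phi)$.

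\emph{Case 3: neither holds.} Then some client $i$ puts mass above $1/2$ on fewer than $L$ heavy ANs. So $b_{ik}\ge1/(2L)$ for some heavy $k$. If some $l$ has $\nu^{-i}_l\le1/8$, Lemma~\ref{lem:switch} gives $A_i=\cO(L^2)=\cO(\Phi)$. If not, client $i$ has $\alpha_l\ge1/9$ for all $l$, and Lemma~\ref{lem:scan} on any $\min\{L,K\}$ ANs again gives $A_i=\cO(\Phi)$.

It remains to bound the other clients in Case~3. For $j\ne i$, let $A_i^{-j}$ be the age of client $i$ when client $j$ is deleted. If $j$ switches to $b_i$, it is helped by every client that helps $i$ in the reduced network, and also by $i$. Lemma~\ref{lem:prod} and the equilibrium property give $A_j\le A_i^{-j}$.

At any time, deleting $j$ raises the age of $i$ for at most one $j$. That client must be the only requester of the refresh that produced the current packet of $i$. The raised age is at most the time since the last request of $i$ whose coin was one, which has mean at most $1/r$. Hence $\sum_{j\ne i}(A_i^{-j}-A_i)\le1/r$, and
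\[
\frac1J\sum_jA_j\le A_i+\frac1{Jr}=\cO(\Phi).
\]
This proves~\eqref{eq:worst}.

\subsection{The price of anarchy}

Divide~\eqref{eq:worst} by $A^*=\Theta(r^{-1/2}+1/(Nr))$. The first term contributes $\cO(1)$. The second contributes $\cO(\min\{r^{-1/6},Nr^{1/3}\})=\cO(N^{1/3})$. The third contributes $\cO(\min\{N,\sqrt{K/J}\})$. The last two orders are both attained at $r=1/(2N^2)$. So the price of anarchy is $\Theta(N^{1/3}+\min\{N,\sqrt{K/J}\})$, which is~\eqref{eq:regimes}.\hfill$\square$

\section{Proof of Theorem~\ref{th:robust}}\label{app:robust}

We use the notation of Lemma~\ref{lem:rot}. By~\eqref{eq:elem}, $1/\rho\le1+1/\eta$.

(i) Take $B=M^{3/2}$ and $\eta=M/(16B^2)=1/(16M^2)$. All parts of Lemma~\ref{lem:rot} apply. There are at least $M$ outside ANs, so $A^*\le M+(1+16M^2)/M\le18M$. The age is at least $B$, which gives the ratio. The relative gain of a deviation is at most $M^2/(32B^2)=1/(32M)$.

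(ii) Take $M=\lceil N^{2/3}\rceil$ and $\lambda=\eta=16/M^3$. Then $16\le M\le N/2$, $B=M^2/16\ge M$ and $\eta=M/(16B^2)$. Again all parts of Lemma~\ref{lem:rot} apply, and the gain is at most $M^2/(32B)=1/2$. Since $M^3\le8N^2$, we have $A^*\le N+(1+M^3/16)/N\le2N$. The ratio is at least $B/(2N)\ge N^{1/3}/32$.

(iii) Take $\lambda=\eta=4/K$. The seed selects a uniformly random pair of ANs, and the clients rotate on this pair. By Lemma~\ref{lem:rot}(i) with $M=2$, $\E[h_j(t)]$ increases to a limit in $[K/8,K/8+2]$. Lemma~\ref{lem:opt}(iv) gives $A^*=\cO(\sqrt K+K/N)$, so the ratio is $\Omega(\min\{J,\sqrt K\})$.

Now fix a schedule $\sigma$ and the window of $a$ slots before $t$. Count the coins that can deliver a packet from this window. Its own requests supply $a$ of them. In slot $t-i$, any further coin belongs to an AN that is both in the pair and among the last $i-1$ requests of $\sigma$. The expected count is thus at most $a+\sum_{i\le a}2(i-1)/K\le a+a^2/K$. By Jensen's inequality, $\Pr(h_j^\sigma(t)>a)\ge e^{-6a/K}$ for $a\le\min\{t,K/2\}$. For $t\ge K/2$ and $K\ge64$ it follows that
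\[
\E[h^\sigma_j(t)]\ge\frac K6(1-e^{-3})\ge\frac K8+2\ge\E[h_j(t)].
\]
The schedule regret is therefore bounded above uniformly in $T$.\hfill$\square$

\end{document}
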